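\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{\Theta}}
\newcommand{\tA}{\tilde{\mathbf{A}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\hu}{\hat{\mathbf{u}}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
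\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{\textbf{Optimal $\Theta(n^{3/2}m/\epsilon)$ Sample Complexity for Bilinear Systems Identification under Bounded Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the sample complexity of set-membership identification for bilinear systems with $n$ states, $m$ inputs and bounded noise. After a burn-in that is independent of $\epsilon$, the feasible parameter set reaches diameter $\epsilon$ within $\mathcal O(n^{3/2}m/\epsilon)$ samples. A minimax lower bound matches this order. The previous bound was $\widetilde{\mathcal O}(n^{7/2}m^5/\epsilon)$, under marginal mean-square stability and symmetric log-concave noise. Our leading term has no logarithm and does not depend on the system matrices. It holds whenever the top Lyapunov exponent is nonpositive, and it needs neither symmetry nor log-concavity. The burn-in is polynomial under marginal mean-square stability, and the $1/\epsilon$ rate persists for slowly explosive systems.
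\end{abstract}

\section{Introduction}
A controller designed from data is only as reliable as the uncertainty set attached to its model. It is therefore important to know how quickly such a set can shrink along one trajectory, and which features of the system govern that speed.

For linear systems with Gaussian noise, accuracy $\epsilon$ generally costs order $1/\epsilon^2$ samples \cite{simchowitz}. Bounded noise with mass near the edge of its support is more informative. In that setting, Zeng, Yu and Ozay \cite{zeng} prove a lower bound of order $1/\epsilon$ and show that least squares does not attain it. They leave the sharp dependence on dimension open.

Set-membership estimation (SME) keeps every parameter that explains the data with admissible noise. Its rate is well studied when the regressors are independent of the noise \cite{akcay,yineykov}. For linear dynamics with $n_x$ states and bounded regressors of dimension $n_z$, Li et al.\ \cite{li} bound the diameter after $T$ samples by $\widetilde{\mathcal O}(n_x^{3/2}n_z^2/T)$. Their analysis has been extended to convex noise sets \cite{xuli} and to locally input-to-state stable analytic systems \cite{musavi}, again with bounded regressors.

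The state of a bilinear system can be unbounded even when the system is mean-square stable. Sattar, Oymak and Ozay \cite{sattar} analyze least squares for these systems. The closest work to ours is that of Yi, Lu and Yu \cite{source}, who show that SME needs at most $\widetilde{\mathcal O}(n^{7/2}m^5/\epsilon)$ samples under marginal mean-square stability and symmetric log-concave noise. To our knowledge, this is the best bound available for the problem. It contains two logarithmic factors, each of which depends on the growth of the state.

In this paper, we reduce the bound to $\mathcal O(n^{3/2}m/\epsilon)$ for the same estimator under weaker assumptions, and we prove that this order is optimal.\footnote{As in \cite{source}, orders in $n$, $m$ and $\epsilon$ treat the confidence level and the scalar parameters of the input and noise laws as constants. The theorems display all of them.} State growth enters only the burn-in. Before the burn-in, the same bound holds with one logarithmic factor. The main step shows that, at the few times when the noise is close to its boundary, the data are close in total variation to an independent sample. No mixing is needed. Asymptotic independence of this kind is known for stationary autoregressions \cite{feigin}, and our information-theoretic proof is in the spirit of the entropy method for random walks \cite{kv}. The second step bounds the feasible set of an independent sample without reference to its conditioning. It builds on the near-boundary inequalities used in \cite{li,yineykov}, on random projections for margin classifiers \cite{av}, and on offset symmetrization \cite{lrs}.

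\section{Problem Setup}
We use the model and estimator of \cite{source}. Throughout, $C$ and $c$ denote positive universal constants that may change from line to line.

\subsection{Bilinear Dynamical System Model}
The state $\bx_t\in\R^n$ and input $\bu_t\in\R^m$ satisfy
\begin{equation}\label{eq:sys}
\bx_{t+1}=\bA_t\bx_t+\bw_t,\qquad \bA_t:=\bA+\sum\nolimits_{i=1}^m\bu_t[i]\bB_i .
\end{equation}
Equivalently, $\bx_{t+1}=\bT_\star\bz_t+\bw_t$, with unknown parameter $\bT_\star=[\bA\ \bB_1\cdots\bB_m]$ and regressor $\bz_t=[\bx_t^\top\ (\bu_t\otimes\bx_t)^\top]^\top$. The initial state, the input sequence and the noise sequence are mutually independent. (If $\bx_0$ depends on $\bw_0$, one can start the clock at time $1$.)

\subsection{Set-membership Identification}
Given the box $\mathbb W=\{\bw:\|\bw\|_\infty\le w_{\max}\}$, SME returns
\[
\mathbb S_T:=\{\bT:\ \bx_{t+1}-\bT\bz_t\in\mathbb W\text{ for }0\le t<T\}.
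\]
We measure $\diam(\mathbb S_T)$ in the Frobenius norm. Since $\bT_\star\in\mathbb S_T$, the diameter bounds the error of every point of $\mathbb S_T$.

\subsection{Assumptions and Definitions}
\begin{assumption}[Input]\label{a:u}
The inputs are i.i.d., with $\E\bu_t=\mathbf 0$, $\E\bu_t\bu_t^\top=\sigma_u^2\bI_m\succ0$ and $\|\bu_t\|_\infty\le u_{\max}$.
\end{assumption}

\begin{assumption}[Noise]\label{a:w}
The noise vectors are i.i.d.\ in $\mathbb W$. For some $\sigma_w>0$ and every unit vector $\bv$, the variable $\bv^\top\bw_t$ has a density bounded by $1/\sigma_w$.
\end{assumption}

\begin{assumption}[Boundary mass]\label{a:b}
There are $c_w,\varepsilon_0>0$ such that $\Pp(\pm\bw_t[j]\ge w_{\max}-\varepsilon)\ge c_w\varepsilon$ for both signs, all $j$ and all $\varepsilon\in(0,\varepsilon_0]$.
\end{assumption}

Assumptions \ref{a:u} and \ref{a:b} are those of \cite{source}. Assumption \ref{a:w} is weaker than its counterpart there, because a log-concave density with variance at least $\sigma_w^2$ is bounded by $1/\sigma_w$ \cite[Lemma 5.5]{lv}. The coordinates of $\bu_t$, and those of $\bw_t$, may be dependent. Set
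\[
b^2:=1+\frac{mu_{\max}^2}{\sigma_u^2},\quad
\kappa:=1+\frac{nw_{\max}^2}{\sigma_w^2},\quad
c_\star:=c_w\sigma_w\min\{1,\sigma_u\},\quad
p_0:=\min\{\tfrac12,c_w\varepsilon_0\}.
\]
Then $b^2\ge2$, and $\kappa\ge n/4$ because $2w_{\max}\ge\sigma_w$. The vector $\hu_t:=(1,\bu_t/\sigma_u)\in\R^{m+1}$ satisfies $\E\hu_t\hu_t^\top=\bI$ and $\|\hu_t\|_2\le b$.

\begin{definition}[Growth measures]
The mean-square matrix is $\tA:=\E[\bA_0\otimes\bA_0]=\bA\otimes\bA+\sigma_u^2\sum_i\bB_i\otimes\bB_i$. The top Lyapunov exponent $\lambda\in[-\infty,\infty)$ is the almost sure limit of $k^{-1}\log\|\bA_0\cdots\bA_{k-1}\|_2$, which exists and is deterministic \cite{fk}. The logarithmic size of the trajectory is
\[
L_T:=\log(b\kappa)+\max_{t<T}\E\log(1+\|\bx_t\|_2/\sigma_w).
\]
\end{definition}

Dividing the state and the noise by $\sigma_w$ leaves $\mathbb S_T$ and all these quantities unchanged. \emph{In Lemmas \ref{l:elim} and \ref{l:dec}, and in all proofs of upper bounds, we therefore take $\sigma_w=1$.} Then $\|\bw\|_2\le\sqrt\kappa$ on $\mathbb W$.

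\section{Finite Sample Analysis}
We first relate $L_T$ to stability. The hypothesis of \cite{source} is $\rho(\tA)\le1$.

\begin{lemma}[Logarithmic state growth]\label{l:growth}
Suppose $\ell_0:=\E\log(1+\|\bx_0\|_2/\sigma_w)<\infty$, and let $\Psi_T:=\E\max_{0\le k\le T}\log\|\bA_0\cdots\bA_{k-1}\|_2$. Then
\[
L_T\le\Psi_T+\ell_0+2\log(b\kappa T),\qquad \Psi_T/T\to\max\{\lambda,0\}.
\]
If $\rho(\tA)\le1$, then $\Psi_T\le n^2\log(1+T+T\|\tA\|_F)$, and hence $\lambda\le0$.
\end{lemma}

\begin{proof}
Let $\Pi_t:=\max_{0\le s\le t}\|\bA_{t-1}\cdots\bA_s\|_2\ge1$, where an empty product is $\bI$. Unrolling \eqref{eq:sys} gives
\begin{equation}\label{eq:unroll}
1+\|\bx_t\|_2\le\Pi_t\,(1+\|\bx_0\|_2)(1+t\sqrt\kappa).
\end{equation}
Since $\Pi_t$ has the law of $\max_{k\le t}\|\bA_0\cdots\bA_{k-1}\|_2$, the bound on $L_T$ follows. The limit follows from the definition of $\lambda$ and bounded convergence.

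Now let $\rho(\tA)\le1$. Split the Schur form of $\tA$ into its diagonal part, of norm at most $1$, and its strictly triangular part, of norm at most $\|\tA\|_F$. A product with $n^2$ strictly triangular factors vanishes, so $\|\tA^k\|_2\le(1+k\|\tA\|_F)^{n^2}$. Also,
\[
\E\|\bA_0\cdots\bA_{k-1}\|_F^2=\mathrm{vec}(\bI)^\top\tA^k\,\mathrm{vec}(\bI)\le n\|\tA^k\|_2 .
\]
Jensen's inequality gives $2\Psi_T\le\log(n(T+1))+n^2\log(1+T\|\tA\|_F)$, which implies the claim.
\end{proof}

We next put the constraints on one row $j$ of the parameter into a standard form. Let $F$ be the distribution function of $\bw_t[j]$, and define
\[
\beta_t:=\mathrm{sign}\big(F(\bw_t[j])-\tfrac12\big),\qquad s_t:=2\min\{F(\bw_t[j]),1-F(\bw_t[j])\}.
\]
Since $F$ is continuous, $\beta_t$ is a uniform sign, $s_t$ is uniform on $[0,1]$, and they are independent. Assumption \ref{a:b} gives $s_t/2\ge c_w\min\{w_{\max}-\beta_t\bw_t[j],\varepsilon_0\}$. Thus $w_{\max}-\beta_t\bw_t[j]\le s_t/(2c_w)$ whenever $s_t\le p_0$.

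For $\bT\in\mathbb S_T$, write row $j$ of $\bT-\bT_\star$ as $\gamma=(\gamma_0,\dots,\gamma_m)$ with $\gamma_i\in\R^n$. Feasibility gives $-\beta_t\gamma^\top\bz_t\le w_{\max}-\beta_t\bw_t[j]$. Hence $\bV:=-2c_w[\gamma_0,\sigma_u\gamma_1,\dots,\sigma_u\gamma_m]\in\R^{n\times(m+1)}$ satisfies
\begin{equation}\label{eq:std}
\|\bV\|_F\ge2c_\star\|\gamma\|_2,\qquad \beta_t\,\bx_t^\top\bV\hu_t\le s_t\quad\text{whenever }s_t\le p_0 .
\end{equation}

We use only the set $\mathcal T$ of odd times below $T$, which has $K=\lfloor T/2\rfloor$ elements. For odd $t$, put
\[
\bxi_t:=\bx_t-\bw_{t-1},\qquad \omega_t:=(\bw_{t-1},\hu_t,\beta_t,s_t),\qquad
\mathcal F_t:=\sigma(\bx_0,\bu_0,\dots,\bu_{t-1},\bw_0,\dots,\bw_{t-2}).
\]
The vector $\bxi_t=\bA_{t-1}\bx_{t-1}$ is $\mathcal F_t$-measurable. The tuple $\omega_t$ has four independent entries, is independent of $\mathcal F_t$, and is $\mathcal F_{t+2}$-measurable. We call any tuple with this law \emph{standard}. For a confidence parameter $\eta\in(0,1)$, define
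\[
D(L):=nb^2L+b\log(1/\eta).
\]

\begin{lemma}[Elimination]\label{l:elim}
There is a universal $C_1\ge8$ with the following property. Let $\omega_i=(\bv_i,\hu_i,\beta_i,s_i)$, $1\le i\le K$, be any number of i.i.d.\ standard tuples. Let $\bxi_i\in\R^n$ and $0<br\le p\le1$. Let $\mathcal E$ be the event that some $\bV$ with $\|\bV\|_F=r$ satisfies
\begin{equation}\label{eq:feas}
\beta_i(\bxi_i+\bv_i)^\top\bV\hu_i\le s_i+2^{-10}r\quad\text{whenever }s_i\le p .
\end{equation}
\begin{enumerate}
\item[(a)] If the $\bxi_i$ are deterministic and $Kr\ge C_1D(1)$, then $\Pp(\mathcal E)\le\eta/(3n)$.
\item[(b)] Suppose each $\omega_i$ is independent of $(\bxi_1,\dots,\bxi_i,\omega_1,\dots,\omega_{i-1})$. For $M\ge1$, let $\mathcal E_M$ be the event that $\|\bxi_i\|_2\le M+\sqrt\kappa$ for at least $K/2$ indices. If $Kr\ge C_1D(\log(b\kappa M))$, then $\Pp(\mathcal E\cap\mathcal E_M)\le\eta/(3n)$.
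\end{enumerate}
\end{lemma}

\noindent\textit{Proof Sketch.} We group the constraints by the size $h$ of the normalized bilinear form. The slack available at level $h$ is proportional to $h$, while a random projection of $\bV$ with about $nb^2/h^2$ entries detects violations at that level. The resulting costs are summable over dyadic $h$. Appendix \ref{app:elim} gives the full proof.

\medskip
Part (a) places no bound on the $\bxi_i$, but it does not apply directly, since $\omega_t$ influences all later states. The next lemma removes that influence. Fix $p\in(0,1/2]$ and let $J:=\{t\in\mathcal T:s_t\le p\}$. Put $\by_t:=\bxi_t+\bg_t$, where the $\bg_t$ are i.i.d.\ uniform on $[-\tau,\tau]^n$ and $\tau:=2^{-10}/(b\sqrt n)$. Let the $\omega_t'$ be i.i.d.\ standard tuples conditioned on their last entry being at most $p$. The sequences $(\bg_t)$ and $(\omega'_t)$ are independent of each other and of the system. A subscript $J$ denotes restriction to $J$.

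\begin{lemma}[Decoupling at boundary times]\label{l:dec}
With $N:=pK$, the laws of $(J,\by_J,\omega_J)$ and $(J,\by_J,\omega'_J)$ are within total variation distance $C\sqrt{\kappa nN^3L_T/K}$.
\end{lemma}

\noindent\textit{Proof Sketch.} The vector $\by_J$ carries $\mathcal O(nNL_T)$ nats of information about $K$ independent steps, so it depends only weakly on a typical step. Noise near the boundary is not typical. However, the dynamics are affine in the noise, and a Fourier argument extends the estimate to every value in $\mathbb W$. Appendix \ref{app:dec} gives the full proof.

\medskip
We can now state the main result. Recall that $b^2=\mathcal O(m)$, so $\sqrt n\,D(1)=\mathcal O(n^{3/2}m)$.

\begin{theorem}[Sample complexity]\label{t:main}
Under Assumptions \ref{a:u}--\ref{a:b}, let $\epsilon>0$, $\eta\in(0,1)$ and
\[
T_\epsilon(L):=\big(nb^2L+b\log(1/\eta)\big)\Big(\frac{\sqrt n}{c_\star\epsilon}+\frac b{p_0}\Big).
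\]
There is a universal $C$ such that $\Pp(\diam(\mathbb S_T)>\epsilon)\le\eta$ under either of the following conditions.
\begin{enumerate}
\item[(a)] $T\ge C\,T_\epsilon(1)$, and the burn-in condition
\begin{equation}\label{eq:burn}
T\ge C\kappa\,\big(nbD(1)\big)^3\eta^{-2}L_T
\end{equation}
holds.
\item[(b)] $T\ge C\,T_\epsilon(\log(b\kappa M))$ for some $M\ge1$ with $\max_{t<T}\Pp(\|\bx_t\|_2>\sigma_wM)\le\eta/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L=1$ in case (a) and $L=\log(b\kappa M)$ in case (b). Set $r:=2C_1D(L)/K$ and $p:=br$. For $C$ large, the condition $T\ge CT_\epsilon(L)$ gives $p\le p_0$ and $\sqrt n\,r/c_\star\le\epsilon$.

For row $j$, let $\mathcal E_j$ be the event that some $\bV$ with $\|\bV\|_F=r$ satisfies $\beta_t\bx_t^\top\bV\hu_t\le s_t$ for all $t\in J$. These inequalities are preserved when $\bV$ is scaled down. By \eqref{eq:std}, outside $\mathcal E_j$ every feasible error in row $j$ has norm less than $r/(2c_\star)$. Outside $\bigcup_j\mathcal E_j$, therefore, $\diam(\mathbb S_T)\le\sqrt n\,r/c_\star\le\epsilon$.

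\emph{Case (a).} We have $|\bg_t^\top\bV\hu_t|\le\tau\sqrt n\,rb=2^{-10}r$. Thus, on $\mathcal E_j$, some $\bV$ of norm $r$ satisfies
\[
\beta_t(\by_t+\bw_{t-1})^\top\bV\hu_t\le s_t+2^{-10}r\quad\text{for all }t\in J .
\]
This event is determined by $(J,\by_J,\omega_J)$. Here $N=2C_1bD(1)$. By Lemma \ref{l:dec} and \eqref{eq:burn}, replacing $\omega_J$ with $\omega'_J$ changes its probability by at most $\eta/(3n)$.

After the replacement, condition on $(J,\by_J)$ and divide the inequalities by $p$. The vectors $\by_t$ are now fixed, the rescaled tuples are i.i.d.\ standard, and $\|\bV/p\|_F=1/b$. Apply Lemma \ref{l:elim}(a) with $(|J|,1/b,1)$ in place of $(K,r,p)$. It bounds the conditional probability by $\eta/(3n)$ whenever $|J|\ge N/2$. The Chernoff bound gives $\Pp(|J|<N/2)\le e^{-N/8}\le\eta/(3n)$. Hence $\Pp(\mathcal E_j)\le\eta/n$, and we sum over $j$.

\emph{Case (b).} If $\|\bx_t\|_2\le M$, then $\|\bxi_t\|_2\le M+\sqrt\kappa$. Markov's inequality for the number of exceptions gives $\Pp(\mathcal E_M^c)\le\eta/2$. Lemma \ref{l:elim}(b) gives $\Pp(\mathcal E_j\cap\mathcal E_M)\le\eta/(3n)$ for each $j$. The total is less than $\eta$.
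\end{proof}

Under the hypotheses of \cite{source}, the second moments grow polynomially \cite[Lemma 1]{source}, so one can take $M=\mathrm{poly}(T)/\sqrt\eta$. Part (b) then gives $\widetilde{\mathcal O}(n^{3/2}m/\epsilon+nm^{3/2})$ without \eqref{eq:burn}. Its $1/\epsilon$ term is smaller than that of \cite[Theorem 1]{source} by a factor of order $n^2m^4$ and by one logarithm. Part (a) removes the remaining logarithm and covers more systems.

\begin{corollary}[Rates beyond mean-square stability]\label{c:rate}
Suppose Assumptions \ref{a:u}--\ref{a:b} hold and $\ell_0<\infty$.
\begin{enumerate}
\item[(i)] If $\lambda\le0$, then for each $\eta\in(0,1)$ there is $T_0$ such that, for each $T\ge T_0$, with probability at least $1-\eta$,
\[
\diam(\mathbb S_T)\le\frac{C\sqrt n\,\big(nb^2+b\log(1/\eta)\big)}{c_\star T}.
\]
If $\rho(\tA)\le1$, then $T_0$ is polynomial in $n$, $b$, $\kappa$, $1/\eta$, $1/p_0$, $\ell_0$ and $\log(2+\|\tA\|_F)$.
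\item[(ii)] If $\lambda<\lambda_0:=c/(\kappa n^6b^9)$, then for every integer $k\ge1$,
\[
\limsup_{T\to\infty}\Pp\Big(\diam(\mathbb S_T)>\frac{C2^kn^{3/2}b^2}{c_\star T}\Big)\le2^{-k}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), Lemma \ref{l:growth} gives $L_T=o(T)$, so \eqref{eq:burn} holds for all large $T$. When $\rho(\tA)\le1$, its explicit bound on $\Psi_T$ gives the polynomial threshold.

For (ii), choose $c$ so that $L_T\le3\lambda_0T$ implies \eqref{eq:burn} with $\eta=1/2$. By \eqref{eq:unroll}, the events $\mathcal B_t:=\{\log(1+\|\bx_t\|_2)\le\lambda_0t\}$ have probability tending to one. Condition on $\bx_0$ and on the inputs and noise before time $t$, and view the samples $t,\dots,2t-1$ as a trajectory started at $\bx_t$. On $\mathcal B_t$, Lemma \ref{l:growth} bounds its logarithmic size by $3\lambda_0t$ for large $t$. By Theorem \ref{t:main}(a), these samples alone give diameter at most $Cn^{3/2}b^2/(c_\star t)$ with conditional probability at least $1/2$. Apply this to the disjoint segments starting at $t=2^i\lfloor T/2^k\rfloor$, $0\le i<k$. All of them fail with probability at most $2^{-k}+o(1)$, and $\mathbb S_T$ lies in the feasible set of each.
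\end{proof}

The order $n^{3/2}m/\epsilon$ is necessary for every estimator and every admissible input law.

\begin{theorem}[Minimax lower bound]\label{t:low}
Let Assumption \ref{a:u} hold, let $\bw_t$ be uniform on $\mathbb W$, and let $\bx_0=\mathbf 0$ and $0<\epsilon\le1/(23\sigma_u)$. Suppose an estimator based on $T$ samples has Frobenius error at most $\epsilon$ with probability at least $1/2$ for every system with $\|\tA\|_F\le1/2$. Then
\[
T\ge\frac{n^{3/2}m}{47\,\sigma_u\epsilon}.
\]
\end{theorem}

The proof is in Appendix \ref{app:low}. These instances satisfy all hypotheses of \cite{source}, with $\sigma_w=w_{\max}/\sqrt3$ and $c_w=1/(2w_{\max})$. For $\sigma_u\le1$ and fixed $\eta$, the leading term of Theorem \ref{t:main}(a) exceeds the lower bound by at most a constant times $u_{\max}^2/\sigma_u^2$.

\section{Examples}
Three families illustrate the scope of the results.

The experiments in \cite{source} use a diagonal $\bA$ with $\rho(\bA)\le1$ and strictly lower triangular $\bB_i$. There $\rho(\tA)\le1$, so Corollary \ref{c:rate}(i) applies with a polynomial burn-in. The size of the $\bB_i$ affects only the burn-in, and only logarithmically.

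Next, take $m=1$, $\bA=\mathbf 0$, $\bB_1=a\bI$ and inputs uniform on $[-1,1]$. Then $\rho(\tA)=a^2/3$ and $\lambda=\log a-1$. For $\sqrt3<a\le e$, the second moment of the state grows exponentially, and Corollary \ref{c:rate}(i) still applies.

Finally, take $\bA=a\bI$ and $\bB_i=\mathbf 0$, with $n\ge2$ and $1<a<e^{\lambda_0}$. Least squares is inconsistent for autoregressions with a common explosive root \cite{pm}. By Corollary \ref{c:rate}(ii), the SME diameter is nevertheless $\mathcal O(1/T)$ in probability.

\section{Conclusion}
At high accuracy, SME identifies a bilinear system with the minimax number $\Theta(n^{3/2}m/\epsilon)$ of samples. Subexponential state growth can delay the onset of the bound but does not change its leading constant. We have not optimized the polynomial in \eqref{eq:burn} or the threshold $\lambda_0$. Their sharp values remain open, as does the sharp dependence on $u_{\max}/\sigma_u$.

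\section{Appendix}

\subsection{Lemma \ref{l:elim}: Elimination}\label{app:elim}
We use two known facts.
\begin{enumerate}
\item[(F1)] If $\bG$ has $k$ columns and i.i.d.\ $\mathcal N(0,1/k)$ entries, then for every vector $\mathbf a$ and $\theta\in(0,1)$, we have $\big|\|\bG^\top\mathbf a\|_2^2-\|\mathbf a\|_2^2\big|\le\theta\|\mathbf a\|_2^2$ with probability at least $1-2e^{-k\theta^2/8}$ \cite[Example 2.11]{wainwright}.
\item[(F2)] A family of $q'\ge q$ real polynomials of degree at most $2$ in $q$ variables takes at most $(16eq'/q)^q$ sign patterns in $\{-1,0,1\}^{q'}$. This is a form of Warren's theorem \cite{gj}.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{l:elim}]
In case (a), call every index \emph{active}, and set $L=1$ and $X=\max_i\|\bxi_i\|_2+\sqrt\kappa$. In case (b), call $i$ active if $\|\bxi_i\|_2\le M+\sqrt\kappa$, and set $L=\log(b\kappa M)$ and $X=M+2\sqrt\kappa$. Write $\bx_i=\bxi_i+\bv_i$, so that $\|\bx_i\|_2\le X$ for active $i$. The symbols $\E_i$ and $\Pp_i$ denote integration over a fresh copy of $\omega_i$, with all other arguments held fixed. For $\|\bV\|_F=r$, define
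\[
\psi_i(\bV):=\frac{\bx_i^\top\bV\hu_i}{\max\{\|\bV^\top\bx_i\|_2,r\}}\in[-b,b].
\]

\emph{Step 1: excitation.} Let $\bg$ be standard Gaussian in $\R^{m+1}$. Isotropy of $\hu_i$ and Jensen's inequality give
\[
\E_i\psi_i^2=\E_i\min\{1,\|\bV^\top\bx_i\|_2^2/r^2\}\ge\E_{\bg}\E_i\min\{1,(\bx_i^\top\bV\bg)^2/r^2\}.
\]
Since $\E\|\bV\bg\|_2^2=r^2$ and $\E\|\bV\bg\|_2^4\le3r^4$, the Paley--Zygmund inequality gives $\|\bV\bg\|_2\ge r/2$ with probability at least $3/16$. For such $\bg$, the variable $\bx_i^\top\bV\bg/r$ has density at most $2$. Its modulus is then at least $1/8$ with probability at least $1/2$. Therefore
\begin{equation}\label{eq:exc}
\E_i\psi_i(\bV)^2\ge3\cdot2^{-11}\qquad\text{for all }\bxi_i\text{ and all }\bV\text{ of norm }r .
\end{equation}

\emph{Step 2: a uniform bound at one level.} Fix $h\in[2^{-8},b]$ and $\delta\in(0,1/4]$, and note that $hr\le p$. Put $\theta=h/(10b)$, $k=\lceil8\theta^{-2}\log(8/\delta)\rceil$ and $q=nk$. Let $\mathcal Q$ be a $(\theta r/X)$-net of the Frobenius ball of radius $r/\sqrt\delta$ in $\R^{n\times k}$, with $|\mathcal Q|\le(1+2X/(\theta\sqrt\delta))^q$. For $\bG\in\R^{(m+1)\times k}$ and $\bQ\in\mathcal Q$, define
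\begin{align*}
Z_i(\bQ,\bG)&:=\mathbf 1\big\{i\text{ active},\ s_i\le hr,\ \beta_i\langle\bQ^\top\bx_i,\bG^\top\hu_i\rangle>2h\max\{\|\bQ^\top\bx_i\|_2,r\}\big\},\\
\Delta(\bG)&:=\max_{\bQ\in\mathcal Q}\sum\nolimits_i(\E_iZ_i-3Z_i).
\end{align*}
We claim that, for each fixed $\bG$,
\begin{equation}\label{eq:mgf}
\log\E e^{\Delta(\bG)/2}\le Cq\big(L+\log(1/\delta)\big)+4\delta hrK .
\end{equation}

In case (b), we have $\E_ie^{-3Z_i/2}\le e^{-\E_iZ_i/2}$. By successive conditioning, $\exp(\frac12\sum_i(\E_iZ_i-3Z_i))$ has expectation at most $1$ for each $\bQ$. The left side of \eqref{eq:mgf} is thus at most $\log|\mathcal Q|$, which suffices.

In case (a), let $Z_i'$ be computed from an independent copy of the tuples, and let $\varsigma_i$ be independent uniform signs. Jensen's inequality and exchangeability of the two copies give
\[
\E e^{\Delta(\bG)/2}\le\E\max_{\bQ}\exp\sum\nolimits_i\Big(\varsigma_i(Z_i'-Z_i)-\tfrac12(Z_i'+Z_i)\Big).
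\]
For a fixed binary vector $(Z_i,Z_i')_i$, the exponential has mean at most $1$ over the signs, because $\cosh 1\le e^{1/2}$. The right side is therefore at most the expected number of such vectors as $\bQ$ varies.

Let $R\sim\mathrm{Bin}(2K,hr)$ count the tuples in both copies whose last entry is at most $hr$. Only these can have a nonzero indicator. With $f_i(\bQ)=\beta_i\langle\bQ^\top\bx_i,\bG^\top\hu_i\rangle$, each such indicator is determined by the signs of
\[
f_i,\qquad f_i^2-4h^2\|\bQ^\top\bx_i\|_2^2,\qquad f_i^2-4h^2r^2 .
\]
Pad this family to $3(R+q)$ polynomials. By (F2), the number of vectors is at most
\[
\big(48e(1+R/q)\big)^q\le(48e/\delta)^qe^{\delta R}.
\]
Since $\E e^{\delta R}\le e^{4\delta hrK}$, we obtain \eqref{eq:mgf}. This count does not involve $X$.

Now let $\bG$ be Gaussian as in (F1), and let $\E_{\bG}$ integrate over it alone. Apply Jensen's and Markov's inequalities to \eqref{eq:mgf}, and a Chernoff bound to the number of small $s_i$. For any $\eta'\in(0,1)$, with probability at least $1-2\eta'$,
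\begin{equation}\label{eq:event}
\begin{aligned}
\E_{\bG}\Delta(\bG)&\le Cq\big(L+\log(1/\delta)\big)+8\delta hrK+2\log(1/\eta'),\\
\#\{i:s_i\le hr\}&\le2hrK+\log(1/\eta').
\end{aligned}
\end{equation}

\emph{Step 3: projecting a feasible matrix.} Fix data satisfying \eqref{eq:event}, and any $\bV$ of norm $r$ satisfying \eqref{eq:feas}. Let $\bQ=\bQ(\bG)$ be a point of $\mathcal Q$ nearest to $\bV\bG$.

Consider a fixed pair with $\|\bx\|_2\le X$ and $\|\hu\|_2\le b$, and put $\mu=\max\{\|\bV^\top\bx\|_2,r\}$. Apply (F1) to unit vectors in the directions of $\bV^\top\bx$ and $\hu$, and to their sum and difference. Apply Markov's inequality to $\|\bV\bG\|_F^2$, whose mean is $r^2$. With probability at least $1-2\delta$ over $\bG$, all four norm estimates hold and $\|\bQ-\bV\bG\|_F\le\theta r/X$. Polarization and the triangle inequality then give
\begin{equation}\label{eq:sketch}
\begin{gathered}
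\big|\langle\bQ^\top\bx,\bG^\top\hu\rangle-\bx^\top\bV\hu\big|\le\theta b\mu+2\theta br\le0.3h\mu,\\
0.8\mu\le\max\{\|\bQ^\top\bx\|_2,r\}\le1.2\mu .
\end{gathered}
\end{equation}

We use \eqref{eq:sketch} twice for each active $i$. First take the observed pair $(\bx_i,\hu_i)$. If \eqref{eq:sketch} holds and $Z_i=1$, then
\[
\beta_i\bx_i^\top\bV\hu_i>1.3hr>s_i+2^{-10}r ,
\]
which contradicts \eqref{eq:feas}. Hence $\E_{\bG}Z_i\le2\delta\,\mathbf 1\{s_i\le hr\}$.

Next take a fresh tuple. If \eqref{eq:sketch} holds and $|\psi_i|>4h$, then the projected inner product has modulus above $3.7h\mu$, while the threshold in $Z_i$ is at most $2.4h\mu$. So $Z_i=1$ when $\beta_i$ has the matching sign and $s_i\le hr$. Hence $\E_{\bG}\E_iZ_i\ge\frac{hr}4\Pp_i(|\psi_i|>4h)$.

By the definition of $\Delta$, these two estimates give
\[
\frac{hr}4\sum_{i\text{ active}}\Pp_i(|\psi_i|>4h)\le\E_{\bG}\Delta(\bG)+6\delta\,\#\{i:s_i\le hr\}.
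\]
Substituting \eqref{eq:event}, we obtain
\begin{equation}\label{eq:level}
\sum_{i\text{ active}}\Pp_i(|\psi_i|>4h)\le80\delta K+\frac C{hr}\Big(q\big(L+\log\tfrac1\delta\big)+\log\tfrac1{\eta'}\Big).
\end{equation}

\emph{Step 4: summing the levels.} Let $h_l=2^{l-8}$ for $0\le l\le\bar l$, where $\bar l$ is the last index with $h_l\le b$. Take $\delta_l=8^{-l}/640$ and $\eta'_l=2^{l-\bar l}\eta/(12n)$. With probability at least $1-\eta/(3n)$, \eqref{eq:event} holds at every level. At level $l$, we have $q\le Cnb^24^{-l}(l+1)$. Pointwise,
\[
\psi_i^2\le2^{-12}+\sum\nolimits_l4^{l-5}\,\mathbf 1\{|\psi_i|>4h_l\}.
\]
Suppose at least $K/2$ indices are active and some $\bV$ of norm $r$ satisfies \eqref{eq:feas}. Since $\sum_l4^{l-5}\cdot80\delta_l\le2^{-12}$, inequalities \eqref{eq:exc} and \eqref{eq:level} give
\[
3\cdot2^{-12}K\le2\cdot2^{-12}K+\frac Cr\sum_{l=0}^{\bar l}\Big(nb^2L\,2^{-l}(l+1)^2+2^l\log\frac1{\eta_l'}\Big).
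\]
Because $2^{\bar l}\le256b$, the sum is at most $C(nb^2L+b\log(12n/\eta))\le CD(L)$. Thus $Kr\le CD(L)$, which is impossible when $C_1$ is large enough.
\end{proof}

\subsection{Lemma \ref{l:dec}: Decoupling at Boundary Times}\label{app:dec}
\begin{proof}[Proof of Lemma \ref{l:dec}]
We write $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. Sums over $t$ run over $\mathcal T$. Conditioning on $J$ restricts each $\bw_t$, $t\in\mathcal T$, separately. The initial state, the inputs and the noise vectors therefore remain independent given $J$.

\emph{Step 1: total information.} Let $\Omega$ collect $\bx_0$ and all inputs and noise vectors up to time $T$. Given $\Omega$, the coordinates of $\by_J$ are independent and uniform on intervals of length $2\tau$. Compare each with the probability density $(2\tau)^{-1}(1+|y|/\tau)^{-2}$. For a coordinate of $\by_t$, the density ratio is at most $(2+\|\bxi_t\|_2/\tau)^2$. Mutual information is at most the mean divergence to any reference law, so
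\begin{equation}\label{eq:info}
\mathcal I:=I(\Omega;\by_J\mid J)\le2n\,\E\sum_{t\in J}\log(2+\|\bxi_t\|_2/\tau)\le CnNL_T .
\end{equation}
The last step uses the independence of $\{t\in J\}$ and $\bxi_t$, together with $\|\bxi_t\|_2\le\|\bx_t\|_2+\sqrt\kappa$ and $n\le4\kappa$.

\emph{Step 2: replacing one tuple at a time.} Let $J_{>t}=\{t'\in J:t'>t\}$ and $\by_{>t}=\by_{J_{>t}}$. Put $\be_t=(\bw_{t-1},\bu_t)$ and $\mathcal C_t=\mathcal F_t\vee\sigma(J_{>t})$. The variables $\be_t$ and $\bw_t$ and the $\sigma$-field $\mathcal C_t$ are mutually independent.

Let $P_t^{\be,\bw}$ be the law of $\by_{>t}$ given $\mathcal C_t$, $\be_t=\be$ and $\bw_t=\bw$. Running \eqref{eq:sys} defines it for every $\bw\in\mathbb W$. Let $\nu$ be the law of $\bw_t$ given $s_t>p$, and let $\bar P_t$ be the average of $P_t^{\be,\bw}$ over independent $\be\sim\be_t$ and $\bw\sim\nu$. Define
\[
d_t:=\E\sup_{\bw\in\mathbb W}\TV(P_t^{\be_t,\bw},\bar P_t).
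\]

In the list $(J,\by_J,\omega_J)$, replace $\omega_t$ by $\omega_t'$ in decreasing order of $t$, leaving $J$ and $\by_J$ as they are. The step at time $t$ has an effect only on $\{t\in J\}$, which has probability $p$ and is independent of $\mathcal C_t$. Condition on this event, on $\mathcal C_t$, on $(\bg_{t'})_{t'\le t}$ and on $(\omega'_{t'})_{t'>t}$. The only part of the list that remains random is $(\omega_t,\by_{>t})$ before the step, and $(\omega'_t,\by_{>t})$ after it.

Given $\omega_t$, the law of $\by_{>t}$ is a mixture of the $P_t^{\be_t,\bw}$ over $\bw$. By convexity, the laws of both pairs are within $\E[\sup_{\bw}\TV(P_t^{\be_t,\bw},\bar P_t)\mid\mathcal C_t]$ of $\mathrm{Law}(\omega_t')\otimes\bar P_t$. The distance in the lemma is therefore at most
\begin{equation}\label{eq:hybrid}
2p\sum_td_t\le2p\sum_t(d_t'+d_t''),
\end{equation}
where
\[
d_t':=\E\int\TV(P_t^{\be_t,\bw},\bar P_t)\,\nu(d\bw),\qquad
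d_t'':=\E\sup_{\bw,\bw'\in\mathbb W}\TV(P_t^{\be_t,\bw},P_t^{\be_t,\bw'}).
\]

\emph{Step 3: typical noise values.} The pair $(\be_t,\bw_t)$ is $\mathcal F_{t+2}$-measurable. The chain rule and data processing give
\[
\sum_tI\big((\be_t,\bw_t);\by_{>t}\mid\mathcal F_t,J\big)\le\mathcal I .
\]
The event $\{t\notin J\}$ contributes $(1-p)\,\E\int\KL(P_t^{\be_t,\bw}\|\bar P_t)\,\nu(d\bw)$ to term $t$. By Pinsker's and Jensen's inequalities and $p\le1/2$, this is at least $(d_t')^2$. Hence $\sum_t(d_t')^2\le\mathcal I$.

\emph{Step 4: arbitrary noise values.} Let $\mathcal G_t$ be generated by $\bx_0$, all the inputs, and $\bw_0,\dots,\bw_{t-1}$. Given $\mathcal G_t$ and $J_{>t}$, the dynamics give
\[
\by_{>t}=\mathbf c+\mathbf H\bw_t+\boldsymbol\zeta .
\]
Here $\mathbf c$ is fixed, and $\boldsymbol\zeta$ collects the later noise vectors and the $\bg_{t'}$, so it is independent of $\bw_t$. The matrix $\mathbf H$ and the law of $\boldsymbol\zeta$ depend only on $J_{>t}$ and the inputs after time $t$. The terms $\bg_{t'}$ ensure that $\boldsymbol\zeta$ has a density $f$. (If $J_{>t}$ is empty, all distances below are zero.)

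Put $f_{\bw}=f(\cdot-\mathbf H\bw)$, $\bar f=\int f_{\bw}\,\nu(d\bw)$ and $\iota_t=\int\KL(f_{\bw}\|\bar f)\,\nu(d\bw)$. Applying the chain rule along $\mathcal G_t$, as in Step 3, gives
\begin{equation}\label{eq:iota}
(1-p)\sum_t\E\iota_t\le\sum_tI(\bw_t;\by_{>t}\mid\mathcal G_t,J)\le\mathcal I .
\end{equation}
Let $\varrho$ be the image under $\mathbf H^\top$ of the probability measure $|\widehat{\sqrt f}|^2$, where the hat denotes the unitary Fourier transform. Plancherel's theorem gives
\[
H^2(\bw,\bw'):=\big\|\sqrt{f_{\bw}}-\sqrt{f_{\bw'}}\big\|_{L^2}^2=2\int\big(1-\cos\langle\phi,\bw-\bw'\rangle\big)\,\varrho(d\phi).
\]

We compare the maximum of the integrand with its mean. Fix $\phi\ne0$, and put $\vartheta=\|\phi\|_2$ and $\alpha=\min\{1,\vartheta\sqrt\kappa\}/(32\sqrt\kappa)$. For all $\bw,\bw'\in\mathbb W$,
\[
1-\cos\langle\phi,\bw-\bw'\rangle\le2\min\{1,\vartheta^2\kappa\}=2048\,\kappa\alpha^2 .
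\]
For $\bw\sim\nu$, the variable $z=\langle\phi,\bw\rangle/\vartheta$ lies in $[-\sqrt\kappa,\sqrt\kappa]$ and has density at most $1/(1-p)\le2$. For fixed $\bw'$, the values of $z$ that put $\langle\phi,\bw-\bw'\rangle$ within $\alpha$ of $2\pi\mathbb Z$ have total length at most
\[
\Big(\frac{\vartheta\sqrt\kappa}\pi+2\Big)\frac{2\alpha}\vartheta\le\alpha\sqrt\kappa+\frac{4\alpha}\vartheta\le\frac14 .
\]
The mean of the integrand under $\nu\otimes\nu$ is thus at least $(1-\cos\alpha)/2\ge\alpha^2/5$. Integrating over $\phi$ yields
\[
\sup_{\bw,\bw'\in\mathbb W}H^2(\bw,\bw')\le C\kappa\iint H^2\,d\nu\,d\nu\le C\kappa\int\big\|\sqrt{f_{\bw}}-\sqrt{\bar f}\big\|_{L^2}^2\,\nu(d\bw)\le C\kappa\,\iota_t .
\]
The last step bounds squared Hellinger distance by relative entropy.

Total variation is at most $H$. Moreover, $P_t^{\be_t,\bw}$ is the average over later inputs of the laws with density $f_{\bw}(\cdot-\mathbf c)$. By convexity, $d_t''\le\E\sqrt{C\kappa\iota_t}$. With \eqref{eq:iota}, this gives $\sum_t(d_t'')^2\le C\kappa\mathcal I$.

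\emph{Step 5: conclusion.} By Cauchy--Schwarz and \eqref{eq:info}, the bound \eqref{eq:hybrid} is at most
\[
Cp\sqrt{K\kappa\mathcal I}\le C\sqrt{\kappa nN^3L_T/K}.\qedhere
\]
\end{proof}

\subsection{Theorem \ref{t:low}: Minimax Lower Bound}\label{app:low}
Different systems have trajectory laws with different supports, so their mutual divergences can be infinite. We apply Fano's inequality with an auxiliary reference law, a standard device \cite{yb}.

\begin{proof}[Proof of Theorem \ref{t:low}]
Rescale so that $w_{\max}=1$, and set $R=16\epsilon$, so that $\sigma_u^2R^2\le1/2$. Take $\bA=\mathbf 0$ and $\bB=[\bB_1\cdots\bB_m]$ with $\|\bB\|_F\le R$. Then $\|\tA\|_F\le\sigma_u^2R^2\le1/2$. By a volume comparison, this ball contains at least $8^{n^2m}$ points at pairwise distances greater than $2\epsilon$.

The matrices $\Sigma_t=\E\bx_t\bx_t^\top$ satisfy $\Sigma_{t+1}=\sigma_u^2\sum_i\bB_i\Sigma_t\bB_i^\top+\bI/3$. By induction, $\|\Sigma_t\|_2\le2/3$. Hence $\E\|\bT_\star\bz_t\|_2^2\le\frac23\sigma_u^2R^2$.

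Let $P_{\bB}$ be the law of the data. Under the reference law $Q$, the inputs keep their law, and the coordinates of $\bx_1,\dots,\bx_T$ are drawn independently of them and of each other, with density
\[
\frac1{2(1+\delta)}\exp\big(-(|x|-1)_+/\delta\big).
\]
For $w$ uniform on $[-1,1]$ and any real $a$, we have $\E(|w+a|-1)_+\le a^2/4$. The chain rule, with $\delta=\sigma_uR/(2\sqrt n)$, gives
\[
\KL(P_{\bB}\|Q)\le nT\log(1+\delta)+\frac1{4\delta}\sum_{t<T}\E\|\bT_\star\bz_t\|_2^2\le T\Big(n\delta+\frac{\sigma_u^2R^2}{6\delta}\Big)\le T\sigma_uR\sqrt n .
\]
This bounds the mutual information between the data and a uniformly chosen packing point. The estimator identifies that point with probability at least $1/2$. Fano's inequality then gives
\[
16\,T\sigma_u\epsilon\sqrt n\ge\tfrac12n^2m\log8-\log2\ge\tfrac12n^2m\log2 .
\]
Since $32/\log2<47$, the result follows.
\end{proof}

\end{document}
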